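# A Phase Transition in Correspondence-Free Camera Pose Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Blind perspective-$n$-point (PnP) recovers a camera pose from $N$ model points and their noisy images, given in unknown order. We determine what the missing order costs, for randomly sampled scenes with complete observations and Gaussian noise of standard deviation $s\to0$. The answer changes at a critical value of $Ns^2$. Below it, for scenes without occlusion, the cost is zero. The best blind estimator has the same limiting covariance as PnP with known correspondences, even when a positive fraction of the correspondences cannot be recovered. When $Ns^2\to\infty$, at any rate, the gradient part of the image motion keeps all of its information and the divergence-free part loses all of it. Weighted moment matching then attains the local minimax bound as its order grows, so no search over correspondences can improve on it. The main tool is a probabilistic multiscale argument of Fröhlich–Spencer type for bounded integer flows in a random planar environment.*

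## 1. Introduction

A blind PnP solver must find the pose of a calibrated camera without being told which image point belongs to which model point. Most solvers estimate the correspondences together with the pose [2, 3]. Bhattacharjee, Campbell and Shome [1] showed that averages can replace them: fourteen image moments identify a fixed pose for almost every model of at least twenty points. For an affine camera with noise $s$, they also proved that all $N$ correspondences can be recovered if and only if $Ns\to0$.

Their experiments go further than these theorems. On synthetic inputs, the pose error tracks that of a fit to the true correspondences. On large scans, the pose improves while a fifth of the labels become wrong. This raises two questions. How accurate can any blind estimator be? Is anything lost by reducing the image to its moments? Both concern a likelihood that sums over $N!$ correspondences.

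**Contributions.** The answers depend on $Ns^2$, which measures how many projections lie within one noise radius. Let $J$ be the normalized Fisher information of PnP with known correspondences. Let $J_\nabla$ be the same matrix after each image motion is replaced by the gradient part of its Helmholtz decomposition. For scenes without occlusion, we prove the following, with a critical constant $0<\lambda_c<\infty$.

| Regime | Limiting information of blind PnP | Result |
|---|---|---|
| $Ns^2\to\lambda<\lambda_c$ | $J$ | Theorems 1 and 4 |
| $Ns^2\to\lambda$, large and finite | between $J_\nabla$ and $J$, equal to neither | Theorem 4 |
| $Ns^2\to\infty$ | $J_\nabla$ | Theorem 2 |

In the first and last regimes, we obtain the exact local minimax risk and estimators that attain it (Theorem 3). Moments of high fixed order capture all the information if and only if $Ns^2\to\infty$.

The central step is the loss of the divergence-free part. Such a motion leaves the expected number of points in every region unchanged. But points come in whole numbers, and at low density this alone reveals the entire motion. At high density its effect is small in each patch of the image, yet there are about $s^{-2}$ patches. We show that these effects cannot accumulate.

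## 2. Related work

**Blind PnP.** Local [2] and global [3] solvers optimize an alignment objective. The analysis in [1] gives identifiability, stability bounds and the threshold for exact matching, but no optimal pose covariance. Chertkov et al. [4] estimate flows from unlabeled particles by approximating a likelihood of the same form with belief propagation.

**Planted matching.** Kunisky and Niles-Weed [5] found the noise levels at which minimum-cost matching recovers all or almost all labels. Our proof of Theorem 1 counts cycles as they do. Fan, Wee and Yang [6] analyze the posterior over matchings on the line when noise and spacing are comparable. They ask whether phase transitions occur in higher dimensions. Theorem 4 exhibits one in the plane.

**Unlabeled transport.** Li, Cheng and Wong [7] derive minimax rates for gradient displacement fields from unlabeled snapshots. They show that a linear statistic matches the labeled information for a low-frequency gradient mode, and Lemma A1(a) is the same observation. The matrix $J_\nabla$ is the Wasserstein information matrix [8], which bounds the sensitivity of unbiased estimators to perturbations of a sample [9]. These works do not treat the divergence-free motion that knowledge of the individual model points might reveal.

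**Roughening transitions.** Fröhlich and Spencer [10] proved that the planar integer-valued Gaussian free field is rough at high temperature. Garban and Sepúlveda [11] extended this to shifted integer fibers and found a transition in reconstructing a Gaussian free field from its fractional part. These are the closest precedents for our proof. They use Fourier expansions, whereas we need an asymptotically exact variance for flows with random, bounded ranges. We keep the isolated clusters and spin waves of [10], in the form of plateau functions, and replace the expansion by a coupling. The sparsity recursion follows Gács [12]. The comparison of two posterior samples in Theorem 1 also appears in [11].

## 3. Problem statement

**Input & camera.** Poses have smooth coordinates $\theta$ in a compact set $\Theta\subset\mathbb R^6$, with the true pose $\theta^\star$ in its interior. The model points $y_1,\dots,y_N$ are independent with law $\nu$. The support of $\nu$ is compact and has positive depth under every pose in $\Theta$. We write $p_\theta(y)\in\mathbb R^2$ for the calibrated perspective projection, and $x=p_{\theta^\star}(y)$.

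**Correspondences & noise.** The observations are
$$u_j=p_\theta(y_j)+s\,w_j,\qquad w_j\sim\mathcal N(0,I_2),$$
with independent noise and known $s>0$. The data $\mathcal D$ consist of the model points and the unordered set $\{u_1,\dots,u_N\}$. Their law is $P_\theta$. All limits have $N\to\infty$ and $s=s_N\to0$, and we put $\delta=s/\sqrt N$.

**Scene.** The projection $x$ has a density $\rho$ that vanishes outside a bounded, simply connected Lipschitz domain $\Omega$, such as the image rectangle. On $\Omega$, it is continuous almost everywhere and satisfies $0<\rho_-\le\rho\le\rho_+$. The scene is *opaque* if $y$ is almost surely a function of $x$, so that each viewing ray meets it once.

**Task.** We seek the smallest limiting risk for estimating $\theta$ from $\mathcal D$ at the scale $\delta$, which is the error scale of PnP with known correspondences.

## 4. Pose accuracy without correspondences

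### 4.1. Preliminaries

**Motion fields.** A field is an element of $H=L^2(\nu;\mathbb R^2)$, with norm $\|\cdot\|$. The six columns of $V(y)=\partial_\theta p_\theta(y)|_{\theta^\star}$ are the motion fields of the camera. Let $G_g\subset H$ consist of the fields $\nabla f(x)$ with $f$ a polynomial of degree at most $g$. Let $G$ be the closure of their union. Projecting the columns of $V$ onto $G_g$ and $G$ gives $V_g$ and $V_\nabla$. Their Gram matrices are
$$J=\mathbb E\,V^\top V,\qquad J_g=\mathbb E\,V_g^\top V_g,\qquad J_\nabla=\mathbb E\,V_\nabla^\top V_\nabla .$$
Thus $J_g$ increases to $J_\nabla\preceq J$. We always have $J_\nabla\ne J$. Indeed, a roll about the optical axis has motion field $(-x_2,x_1)$, whereas every field in $G$ is curl-free on $\Omega$.

For a field $a$, and columnwise for a matrix of fields, we define
$$\Delta(a)=\frac1{\sqrt N}\sum_{j=1}^N a(y_j)\cdot w_j,\qquad\text{so that}\quad\mathbb E\,\Delta(a)^2=\|a\|^2 .$$

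**Definition 1 (Score field).** Let $A$ be a matrix of six fields, with Gram matrix $J_A$. The problem is *locally asymptotically normal with score field $A$* if, under $\theta^\star$, every bounded sequence $h_N\in\mathbb R^6$ satisfies
$$\log\frac{dP_{\theta^\star+\delta h_N}}{dP_{\theta^\star}}(\mathcal D)=h_N^\top\Delta(A)-\tfrac12h_N^\top J_Ah_N+o_P(1).$$

If $J_A$ is invertible, the Hájek–Le Cam theorem [15] then gives, for every sequence of estimators,
$$\lim_{c\to\infty}\liminf_N\sup_{|h|\le c}\mathbb E_{\theta^\star+\delta h}\,\mathcal L\Big(\frac{\hat\theta-\theta^\star}{\delta}-h\Big)\ \ge\ \int\mathcal L\,d\mathcal N(0,J_A^{-1}).\tag{1}$$
Here $\mathcal L\ge0$ is any bounded continuous loss with symmetric convex sublevel sets. With known correspondences, the score field is $V$.

### 4.2. Camera pose estimation

**Step 1: Weighted moment matching.** Let $Q_g$ be the vector of monomials of degrees one to $g$, with Jacobian $DQ_g$. Let $Q_g^s(z)=\mathbb E\,Q_g(z+sw)$. We set
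$$r(\theta)=\frac1N\sum_jQ_g(u_j)-\frac1N\sum_jQ_g^s(p_\theta(y_j)),\qquad\hat\Sigma=\frac1N\sum_jDQ_g(u_j)DQ_g(u_j)^\top,$$
and let $\hat\theta_g$ minimize $r^\top\hat\Sigma^{-1}r$ over $\Theta$. This is the moment fit of [1] with a noise correction and the weights of Hansen [14]. Each evaluation takes $O(N)$ operations.

**Step 2: Likelihood refinement.** We round $\hat\theta_g$ to a point $\tilde\theta\in\delta\mathbb Z^6$. We evaluate the log-likelihood of $\mathcal D$ at the 28 points $\tilde\theta+\delta(e_i+e_j)$ with $0\le i\le j\le6$, where $e_0=0$ and $e_1,\dots,e_6$ are the coordinate vectors. The estimate $\hat\theta$ maximizes the interpolating quadratic. This is Le Cam's construction [15]. Each likelihood is a permanent with positive entries, which can be approximated in randomized polynomial time [16].

### 4.3. Information and accuracy of the pose

**Sparse images.** Below an explicit density, the correspondences add no information at first order.

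**Theorem 1 (No loss at low density).** *Let the scene be opaque, and let $\limsup Ns^2<1/(8\pi\rho_+)$. Then blind PnP is locally asymptotically normal with score field $V$ and information $J$.*

This range includes $Ns^2\to\lambda>0$, where every estimator mislabels a positive expected fraction of the points. To see this, tile the image by squares of side $s$. A positive expected fraction of the projections lie in squares that contain exactly two of them. Even given all other labels, an estimator swaps such a pair with probability at least $\Pr[\mathcal N(0,1)>1]$.

**Dense images.** At high density, exactly the gradient part remains. The scene need not be opaque.

**Theorem 2 (Information at high density).** *If $Ns^2\to\infty$, then blind PnP is locally asymptotically normal with score field $V_\nabla$ and information $J_\nabla$.*

**Theorem 3 (Optimal estimators).** *Suppose that $J_\nabla$ is invertible and that no pose in $\Theta$ other than $\theta^\star$ gives $p_\theta(y)$ the same law as $x$. For every sufficiently large fixed $g$,*
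$$(\hat\theta_g-\theta^\star)/\delta=J_g^{-1}\Delta(V_g)+o_P(1).$$
*Whenever the problem is locally asymptotically normal with score field $A\in\{V,V_\nabla\}$,*
$$(\hat\theta-\theta^\star)/\delta=J_A^{-1}\Delta(A)+o_P(1).$$

By Le Cam's third lemma, the errors have limit laws $\mathcal N(0,J_g^{-1})$ and $\mathcal N(0,J_A^{-1})$ under all local alternatives. Hence $\hat\theta$ attains (1) in both regimes. For dense images, Step 1 alone comes arbitrarily close to (1) as $g$ grows.

**The transition.** Let $\mathcal J(N,s)$ be $\delta^2$ times the Fisher information matrix of $\mathcal D$ at $\theta^\star$.

**Theorem 4 (Critical density).** *Let the scene be opaque.*

*(a) The matrix $\mathcal J(N,s)\preceq J$ is nonincreasing in $N$.*

*(b) Every limit point of $\mathcal J(N,s)$ is at least $J_\nabla$, and $\mathcal J(N,s)\to J_\nabla$ if and only if $Ns^2\to\infty$. Moreover,*
$$\lim_{\lambda\to\infty}\limsup_{s\to0}\big|\mathcal J(\lfloor\lambda/s^2\rfloor,s)-J_\nabla\big|=0.$$

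*(c) There is a constant $\lambda_c\in[1/(8\pi\rho_+),\infty)$ with the following properties. If $\limsup Ns^2<\lambda_c$, then $\mathcal J(N,s)\to J$ and the conclusion of Theorem 1 holds. If $\lambda>\lambda_c$, then $\mathcal J(\lfloor\lambda/s^2\rfloor,s)$ does not tend to $J$ as $s\to0$.*

The difference $J-\mathcal J$ is the expected covariance of $\Delta(V)$ under the posterior over matchings. Theorem 4 is therefore also a transition in the large-scale fluctuations of that posterior.

**Incomplete models.** At high density, accuracy of order $\delta$ depends on the model accounting for nearly every observation.

**Corollary 1 (Missing model points).** *Delete each model point independently with a fixed probability $\eta\in(0,1)$, and keep all observations. If $Ns^2\to\infty$ and $h_N$ is bounded, the total variation distance between the laws of the data at $\theta^\star$ and $\theta^\star+\delta h_N$ tends to zero.*

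All proofs are in Appendix A.

## 5. A planar example

Let the scene be a plane parallel to the image. Let its projection be uniform on a centered, axis-aligned ellipse with semi-axes $\alpha_1>\alpha_2$. The motion fields span
$$(1,0),\quad(0,1),\quad(-x_2,x_1),\quad x,\quad x_1x,\quad x_2x .$$
The divergence-free fields in this span are planar rigid motions, and no nonzero one is tangent to the ellipse. Hence $J_\nabla$ is invertible, and Theorem 3 applies when $\Theta$ is small enough.

The roll is the only listed field that changes sign under each of the two coordinate reflections. It therefore decouples from the others in both $J$ and $J_\nabla$. With $\beta=(\alpha_1^2-\alpha_2^2)/(\alpha_1^2+\alpha_2^2)$, it decomposes as
$$(-x_2,x_1)=\beta\,\nabla(x_1x_2)+\frac{2}{\alpha_1^2+\alpha_2^2}\big(-\alpha_1^2x_2,\ \alpha_2^2x_1\big).$$
The last field is divergence-free and tangent to the boundary, so the gradient part carries the fraction $\beta^2$ of the information. For axes in the ratio $3:2$, the optimal standard deviation of the roll equals its labeled value in sparse images and is $2.6$ times that value in dense images.

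## 6. Conclusion

The pose and the correspondences have different thresholds. Labels start to fail at $Ns$ of order one, while the pose keeps its labeled accuracy until $Ns^2$ reaches a positive constant. Far beyond that constant, the moments contain everything that remains. Apart from the inequality $J_\nabla\ne J$, the proofs use only that $p_\theta$ is a smooth family of maps into the plane. They therefore also apply to planar registration and to shuffled regression with two responses.

**Limitations.** The results are asymptotic and assume independently sampled model points and a known noise level. The upper bound on $\lambda_c$ that the proof gives is very large. Just above $\lambda_c$, a loss is shown only along some sequence of noise levels.

**Future work.** The value of $\lambda_c$, the existence of a limiting information above it, and the optimal rate for incomplete models remain open.

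## A. Method details and proofs

### A.1. Fields & likelihood ratios

**Setting.** From here on, $x_j=p_{\theta^\star}(y_j)$. For $b\in H$, let $P^b$ be the law under which
$$u_j=x_j+\delta\,b(y_j)+s\,w_j .$$
Under $P^b$, the variable $\Delta(a)$ is formed from these $w_j$. Total variation (TV) and $dP^b/dP^0$ always refer to the laws of $\mathcal D$. We have $P_{\theta^\star+\delta h_N}=P^{b_N}$ with $\|b_N-Vh_N\|\to0$. The labeled laws for $b$ and $b'$ have Kullback–Leibler divergence $\|b-b'\|^2/2$, so Pinsker's inequality gives
$$\mathrm{TV}(P^b,P^{b'})\le\tfrac12\|b-b'\|.\tag{A1}$$

A field $a$ is *visible* if $\Delta(a)-\mathbb E[\Delta(a)\mid\mathcal D]\to0$ in $L^2(P^0)$. The visible fields form a closed subspace of $H$.

**Lemma A1 (Visible fields).** *(a) Every field in $G$ is visible. (b) Suppose that the columns of $A$ are visible and that $\mathrm{TV}(P^{Vh},P^{Ah})\to0$ for every $h$. Then the problem is locally asymptotically normal with score field $A$.*

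*Proof. Part (a).* For a polynomial $f$, Taylor's formula and independence give
$$\frac1{s\sqrt N}\sum_j\big(f(u_j)-\mathbb E[f(u_j)\mid y_j]\big)=\Delta(\nabla f)+O_{L^2}(s).\tag{A2}$$
The left side is a function of $\mathcal D$. Taking the closure proves (a).

*Part (b).* By passing to subsequences, we may assume $h_N\to h$. Put $b=Ah$. The labeled likelihood ratio is
$$\mathrm{LR}=\exp\Big(\Delta(b)-\frac1{2N}\sum_j|b(y_j)|^2\Big).$$
It has mean one and converges in law to a positive variable of mean one, so it is uniformly integrable. Since $b$ is visible, there is a nonnegative function $\mathrm{LR}'$ of $\mathcal D$ with $\mathrm{LR}-\mathrm{LR}'=o_P(1)$. For every $c>0$,
$$\mathbb E\big|\mathrm{LR}-\mathbb E[\mathrm{LR}\mid\mathcal D]\big|\le2\,\mathbb E|\mathrm{LR}-\min(\mathrm{LR}',c)|\le2\,\mathbb E(\mathrm{LR}-c)_++o(1).$$
Hence $dP^b/dP^0=\mathbb E[\mathrm{LR}\mid\mathcal D]=\mathrm{LR}+o_P(1)$. The hypothesis and (A1) give $\mathrm{TV}(P^{b_N},P^b)\to0$, so the same holds for $dP^{b_N}/dP^0$. Taking logarithms proves (b). ∎

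### A.2. Proof of Theorem 1

For an opaque scene, Lipschitz functions of $x$ are dense in $H$. By Lemma A1(b), it suffices to show that every 1-Lipschitz field $a(x)$ is visible.

*Step 1. Two labelings.* Given $\mathcal D$, draw a second labeling $u'_j=u_{\pi(j)}$ from the posterior, independently of the true one. Given the labeled data, $\pi$ has probability proportional to $\prod_j\varphi_s(u_{\pi(j)}-x_j)$, where $\varphi_s$ is the density of $\mathcal N(0,s^2I_2)$. For a cycle $\gamma$, put
$$D_\gamma=\sum_{j\in\gamma}a(x_j)\cdot(u_j-u_{\gamma(j)}).$$
The values of $\Delta(a)$ under the two labelings differ by $(s\sqrt N)^{-1}\sum_\gamma D_\gamma$, summed over the cycles of $\pi$.

Exchanging $u_j$ and $u'_j$ along one cycle preserves the probability of the pair of labelings. It negates the term of that cycle and fixes the others. The cross terms therefore vanish, and
$$\mathbb E\operatorname{Var}(\Delta(a)\mid\mathcal D)=\frac1{2Ns^2}\sum_\gamma\mathbb E\big[D_\gamma^2\,\mathbf 1\{\gamma\text{ is a cycle of }\pi\}\big],\tag{A3}$$
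where the sum runs over all cycles of length at least two.

*Step 2. One cycle.* Take $\gamma=(1\,2\cdots k)$, with indices modulo $k$, and put $S=\sum_j|x_j-x_{j-1}|^2$. Replacing $\gamma$ by fixed points is injective on the permutations that contain it. The conditional probability that $\pi$ contains $\gamma$ is thus at most the ratio $\prod_j\varphi_s(u_j-x_{j-1})/\varphi_s(u_j-x_j)$. It is also at most one, so it is at most the square root of this ratio.

Multiplying the density of $(u_1,\dots,u_k)$ by this square root gives
$$e^{-S/(8s^2)}\prod_j\varphi_s\big(u_j-\tfrac12(x_j+x_{j-1})\big).$$
Summation by parts gives $D_\gamma=\sum_j(a(x_j)-a(x_{j-1}))\cdot(u_j-x_1)$. Under the displayed Gaussian product, $D_\gamma$ has variance at most $s^2S$. Its mean has absolute value at most $(\sum_j|x_j-x_{j-1}|)^2\le kS$. For any fixed $\alpha\in(0,1)$, the contribution of $\gamma$ given the model is therefore at most
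$$(s^2S+k^2S^2)\,e^{-S/(8s^2)}\le C_\alpha k^2s^4e^{-\alpha S/(8s^2)} .$$

*Step 3. All cycles.* Drop one term of $S$ and integrate along the remaining path. This gives $\mathbb E\,e^{-\alpha S/(8s^2)}\le(8\pi\rho_+s^2/\alpha)^{k-1}$. There are at most $N^k/k$ cycles of length $k$, so (A3) is at most
$$C_\alpha s^2\sum_{k\ge2}k\,(8\pi\rho_+Ns^2/\alpha)^{k-1}.$$
This is $O(s^2)$ when $\alpha$ is close enough to one. ∎

### A.3. Noise modulo integer gradients

**Outline of the proof of Theorem 2.** We will divide the image into small cells and represent the noise by integer flows between adjacent cells. The data depend on these flows only modulo circulations, which in the plane are gradients of integer functions on the cell corners. Lemma A3 shows that bounded independent noise extends this integer ambiguity to a real one, along a direction close to any prescribed smooth gradient. Lemma A4 deduces that such directions carry almost no information. Lemma A5 transfers this to the image.

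**Setting.** We orient the edges of $\mathbb Z^2$ rightward or upward. For a function $\chi$, let $d\chi(e)$ be its value at the head of $e$ minus its value at the tail. For a finite set $\Lambda\subset\mathbb Z^2$, let $\mathcal E$ be the set of edges with an endpoint in $\Lambda$. Norms and distances are Euclidean. In A.3 and A.4, $C$ denotes absolute constants.

A pair $(\Lambda,\psi)$ is *admissible* if $|\Lambda|$ exceeds a sufficiently large absolute constant, $\psi:\mathbb R^2\to\mathbb R$ is 1-Lipschitz, and $\operatorname{supp}\psi$ lies at distance at least $|\Lambda|^{2/5}$ from $\mathbb Z^2\setminus\Lambda$.

For $q\in(0,1)$, put $R=20\pi/q$ and
$$W_e=R\,(\zeta_e^1+\zeta_e^2+\zeta_e^3),\qquad e\in\mathcal E,\tag{A4}$$
where the $\zeta_e^i$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

**Lemma A2 (One uniform phase).** *Let $\zeta$ be a finite vector of such variables, and let $v$ be a vector with $0<\pi|v|\le q$. The law of $\zeta$ is a mixture of a success law, with weight $1-q$, and a failure law. Under the success law, $\zeta=\zeta'+\omega v$, where $\omega$ is uniform on $[0,1)$ and independent of $\zeta'$.*

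*Proof.* Let $p$ be the density of $\zeta$. For $z\perp v$, an integer $k$ and $t\in[k,k+1)$, put
$$p_*(z+tv)=\min_{k\le t'\le k+1}p(z+t'v).$$
Then $p_*\le p$, and the Cauchy–Schwarz inequality gives $\int(p-p_*)\le\int|v\cdot\nabla p|\le\pi|v|\le q$. Hence $(1-q)p_*/\int p_*\le p$, and we take $p_*/\int p_*$ as the success density. Under it, the fractional part of $t$ is uniform and independent of $(z,\lfloor t\rfloor)$. ∎

**Lemma A3 (From integer to real shifts).** *There is an absolute constant $q_0>0$ with the following property. Let $(\Lambda,\psi)$ be admissible and $q\le q_0$. Let a random set of bad edges satisfy*
$$\Pr[\text{every edge of }\mathcal E'\text{ is bad}]\le q^{|\mathcal E'|}\qquad\text{for all }\mathcal E'\subset\mathcal E .$$
*From this set and fresh randomness, one can construct*

- *a vector $W$ with law (A4), independent of the bad set;*
- *a $\sigma$-field $\mathcal A$ that determines the bad set, a family of disjoint "released" sets $K\subset\Lambda$, and a linear combination $\tilde\psi$ of their indicators.*

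*They have the following properties.*

*(a) Each $d\mathbf 1_K$ vanishes on the bad edges.*

*(b) $\mathbb E|d\tilde\psi-d\psi|^2\le Cq|\Lambda|$.*

*(c) Let $F$ be a bounded measurable function, which may depend on $\mathcal A$, with $F(\cdot+d\mathbf 1_K)=F$ for every released $K$. Then $\mathbb E[F(W+t\,d\tilde\psi)\mid\mathcal A]$ does not depend on $t\in\mathbb R$.*

*Proof.* Put $n_k=k+7$, $L_0=2$ and $L_{k+1}=8^{n_k}L_k$. Let $k_*$ be the first index with $L_{k_*}\ge|\Lambda|^{1/3}$. Since $\log L_{k+1}/\log L_k\to1$ and $|\Lambda|$ is large, we have $2L_{k_*}<|\Lambda|^{2/5}$. All coins below are independent and fail with probability $q$. The bad set and the coins generate $\mathcal A$.

*Step 1. Released sets.* Toss one coin for each vertex of $\Lambda$ that meets no bad edge, and release that singleton on success. Let $\Pi_0$ contain all other vertices of $\mathbb Z^2$.

At stage $k=0,\dots,k_*-1$, call $v\in\Pi_k$ *isolated* if it is farther than $L_{k+1}/3$ from $\mathbb Z^2\setminus\Lambda$ and no vertex of $\Pi_k$ lies at a distance in $(L_k,L_{k+1}/3]$ from it. Its *cluster* consists of the vertices of $\Pi_k$ within distance $L_k$. Two isolated vertices within $L_{k+1}/3$ of each other have the same cluster. We choose one isolated vertex per cluster as its center, so the centers are more than $L_{k+1}/3$ apart.

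Toss $n_k$ coins for each cluster, and release it if at least one succeeds. Removing the released clusters from $\Pi_k$ gives $\Pi_{k+1}$. Both endpoints of a bad edge lie in $\Pi_0$, and a cluster that contains one contains the other. This proves (a).

*Step 2. Unreleased vertices become rare.* Put $p_k=40qL_k^{-3}$. We claim that
$$\Pr[I\subset\Pi_k]\le p_k^{|I|}\tag{A5}$$
whenever the vertices of $I$ are farther than $L_k$ from each other and from $\mathbb Z^2\setminus\Lambda$.

For $k=0$, each vertex of $I$ needs a failed coin or one of four bad edges. These edges are distinct for distinct vertices, which gives the bound $(5q)^{|I|}=p_0^{|I|}$.

Now let $I$ satisfy the condition for $k+1$, and suppose $I\subset\Pi_{k+1}$. Each $v\in I$ lies in $\Pi_k$. Either it is isolated and all coins of its cluster fail, or it has a witness in $\Pi_k$ at a distance in $(L_k,L_{k+1}/3]$. There are at most $L_{k+1}^2$ possible witnesses for $v$. The vertices of $I$ together with their witnesses satisfy the condition for $k$, and distinct isolated vertices of $I$ have distinct clusters. A union bound gives
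$$\Pr[I\subset\Pi_{k+1}]\le\big(q^{n_k}p_k+L_{k+1}^2p_k^2\big)^{|I|}.$$
The right side is at most $p_{k+1}^{|I|}$ if
$$q^{n_k}+40q\,8^{2n_k}/L_k\le8^{-3n_k}.$$
Since $\sup_k8^{5n_k}/L_k<\infty$, this holds for all $k$ once $q_0$ is small enough.

*Step 3. Collapsing the clusters.* Put $r_k=3\cdot4^{n_k}L_k$ and $R_k=L_{k+1}/9$. Define $\Phi_k:\mathbb R^2\to\mathbb R^2$ as follows. In the disk of radius $R_k$ about each center of stage $k$, released or not, it is the radial map that sends radius $r$ to
$$R_k\,(r-r_k)_+/(R_k-r_k).$$
These disks are disjoint, and $\Phi_k$ is the identity outside them. The map $\Phi_k$ moves points by at most $r_k$ and has Lipschitz constant at most $(1-r_k/R_k)^{-1}$.

Let $\Psi_k=\Phi_{k-1}\circ\dots\circ\Phi_0$, with $\Psi_0$ the identity. We have $\sum_kr_k/R_k=27/64$ and $\sum_{l<k}r_l\le L_k/2$. Hence $\Psi_k$ is 2-Lipschitz and moves points by at most $L_k/2$. It follows that, for all $l>k$,
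$$\Psi_l\text{ is constant on the disk of radius }r_k-L_k/2\text{ about each center of stage }k.\tag{A6}$$

*Step 4. The function $\tilde\psi$.* Every vertex within $L_{k_*}$ of $\operatorname{supp}\psi$ is farther than $L_{k_*}$ from $\mathbb Z^2\setminus\Lambda$, so (A5) applies to it at all stages. If one of these vertices lies in $\Pi_{k_*}$, put $\tilde\psi=0$. This happens with probability at most $|\Lambda|p_{k_*}\le40q$.

Otherwise put $\tilde\psi=\psi\circ\Psi_{k_*}$ on $\mathbb Z^2$. This function vanishes on $\Pi_{k_*}$ and is constant on each released set by (A6). It is therefore a linear combination of their indicators.

In this second case, $\tilde\psi(v)\ne\psi(v)$ requires that $v$ lie within $L_{k_*}/2$ of $\operatorname{supp}\psi$ and, for some $k<k_*$, within $R_k$ of a vertex of $\Pi_k$. By (A5), this has probability at most $\sum_kL_{k+1}^2p_k\le Cq$. In both cases $|d\tilde\psi(e)-d\psi(e)|\le3$ on every edge, and (b) follows.

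*Step 5. A plateau for each coin.* To the coin of a singleton $\{v\}$, attach the function $\chi=\mathbf 1_{\{v\}}$. For the $i$th coin of a cluster with center $v$ at stage $k$, where $1\le i\le n_k$, put $r=4^iL_k$ and attach
$$\chi(z)=\min\Big\{1,\ \big(2-|\Psi_k(z)-v|/r\big)_+\Big\}.$$
An edge with $d\chi(e)\ne0$ has both endpoints at distances in $(r-L_k,\,2r+L_k)$ from $v$. There are at most $98r^2$ such edges, and $|d\chi(e)|\le2/r$. Hence $|d\chi|\le20$. This bound is independent of the scale because the lattice is planar.

The supports of $d\chi$ are pairwise disjoint over all cluster coins. Within a stage, they lie in disjoint annuli. Across stages, (A6) makes each later plateau constant on a disk that contains the earlier support.

A plateau of a cluster $K$ at stage $k$ equals one on $K$ and zero on $\Pi_k\setminus K$. By (A6), it is constant on each set released before stage $k$. Hence
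$$\chi=\mathbf 1_K+\text{a linear combination of indicators of sets released before stage }k.\tag{A7}$$

*Step 6. The noise.* Assign $\zeta^1_e$ to the tail of $e$ and $\zeta^2_e$ to its head. A singleton coin owns the four variables assigned to its vertex. A cluster coin owns the variables $\zeta^3_e$ on the support of its $d\chi$. By Step 5, these blocks are disjoint.

Apply Lemma A2 to each block with the vector $d\chi/R$, which satisfies $\pi|d\chi|/R\le q$. Given $\mathcal A$, draw the blocks independently, from the success or failure law according to their coins. Draw all remaining variables independently from their own density.

The position and vector of each block depend only on the bad set and on earlier coins. Its own coin is fresh. Given the bad set and all earlier coins and blocks, the block therefore has the product law. Thus $W$ has law (A4) and is independent of the bad set.

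For each released set $K$, let $\chi_K$ be the plateau of its first successful coin. Given $\mathcal A$, Lemma A2 yields
$$W=W^\circ+\sum_K\omega_K\,d\chi_K,$$
where the $\omega_K$ are independent, uniform on $[0,1)$ and independent of $W^\circ$. By (A7), the sum equals $\sum_K\omega'_K\,d\mathbf 1_K$, where $\omega'_K-\omega_K$ depends only on the phases of sets released later than $K$. Proceeding from the last stage to the first shows that the $\omega'_K$ are independent and uniform modulo one.

The value $F(W)$ depends on the $\omega'_K$ only modulo one. Adding $t\,d\tilde\psi$ shifts each of them by an $\mathcal A$-measurable constant, which preserves their joint law modulo one. This proves (c). ∎

### A.4. Binomial flows

**Lemma A4 (Circulations carry little information).** *For each $q\le q_0$ there is an $m_0$ such that the following holds for all $m\ge m_0$ and all admissible $(\Lambda,\psi)$. Let random nonnegative integers $(m_e)_{e\in\mathcal E}$ satisfy*
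$$\Pr[m_e<m\text{ for all }e\in\mathcal E']\le(q/2)^{|\mathcal E'|}\qquad\text{for all }\mathcal E'\subset\mathcal E .$$
*Given them, let $B_e\sim\operatorname{Bin}(m_e,\frac12)$ be independent, and put $X_e=2B_e-m_e$. Let $\mathcal B$ be generated by $(m_e)$ and by the class of $B$ modulo gradients of integer functions supported in $\Lambda$. Then*
$$T=\sum_{e:\,m_e\ge m}d\psi(e)\frac{X_e}{m_e}\qquad\text{satisfies}\qquad\mathbb E\big(\mathbb E[T\mid\mathcal B]\big)^2\le\frac{C\sqrt q\,|\Lambda|}{m}.$$

*Proof. Step 1. A smooth representation.* Multiply the standard normal density by the square of a smooth cutoff, and normalize the result to a compactly supported density $f$. Put $\sigma=-f'/f$, and let $Z$ have density $f$. If the cutoff is far enough out and has slope at most one, then $f$ is at most $1+q/4$ times the normal density, and $\mathbb E(\sigma(Z)-Z)^2\le q$. Also $\mathbb E\,\sigma(Z)=0$.

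With independent copies $Z_e$ of $Z$ and independent $W_e$ as in (A4), put
$$Y_e=\tfrac12\big(m_e+\sqrt{m_e}\,Z_e\big)+W_e .$$
The variables $Z_e$ and $W_e$ are bounded, and $(1-q/2)(1+q/4)<1$. The local central limit theorem therefore gives, for all $m_e\ge m_0$ and all integers $k$,
$$(1-q/2)\Pr[\lfloor Y_e\rfloor=k\mid m_e]\le\Pr[B_e=k\mid m_e].$$

We can thus generate $B$ as follows. Mark each edge independently with probability $q/2$. Call an edge bad if it is marked or if $m_e<m$, and good otherwise. The bad set satisfies the hypothesis of Lemma A3, which supplies $W$, $\mathcal A$ and $\tilde\psi$. On good edges, set $B_e=\lfloor Y_e\rfloor$. On bad edges, draw $B_e$ independently, from the binomial law if $m_e<m$ and from the residual law otherwise. We enlarge $\mathcal A$ by $(m_e)$, the marks and these last draws. The $Z_e$ are independent of $\mathcal A$ and $W$.

*Step 2. A variable with zero conditional mean.* Put
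$$T'=\sum_{e\text{ good}}c_e\,\sigma(Z_e),\qquad c_e=d\tilde\psi(e)/\sqrt{m_e}.$$
Let $F$ be bounded and $\mathcal B$-measurable. By Lemma A3(a), adding $d\mathbf 1_K$ to $W$ adds $d\mathbf 1_K$ to $B$, which does not change $F$. Adding $tc$ to the $Z_e$ on good edges has the same effect as adding $\frac t2d\tilde\psi$ to $W$. By Lemma A3(c), the function $\bar F(z)=\mathbb E[F\mid\mathcal A,Z=z]$ is therefore invariant under $z\mapsto z+tc$.

It follows that $\int\bar F(z)\prod_ef(z_e-tc_e)\,dz$ is constant in $t$. Differentiating at zero gives $\mathbb E[FT'\mid\mathcal A]=0$. Hence $\mathbb E[T'\mid\mathcal B]=0$, and it suffices to bound $\mathbb E(T-T')^2$.

*Step 3. Comparison.* We have
$$T-T'=\sum_{e:\,m_e\ge m}\frac{d\psi(e)}{\sqrt{m_e}}\Big[\frac{X_e}{\sqrt{m_e}}-\sigma(Z_e)\mathbf 1_{e\text{ good}}\Big]+\sum_{e\text{ good}}\frac{d\psi(e)-d\tilde\psi(e)}{\sqrt{m_e}}\,\sigma(Z_e).$$
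Given $(m_e)$, the brackets are independent and centered. The event that $e$ is marked contributes at most $\sqrt{3q/2}$ to the second moment of its bracket, because $\mathbb E[X_e^4\mid m_e]\le3m_e^2$. On a good edge, $|X_e-\sqrt{m_e}Z_e|\le6R+2$, so the complementary event contributes at most $2q+2(6R+2)^2/m$. For large $m_0$, the first sum thus has second moment at most $C\sqrt q\,|\Lambda|/m$.

Given $\mathcal A$, the terms of the second sum are independent and centered. By Lemma A3(b), its second moment is at most $Cq|\Lambda|/m$. ∎

### A.5. Proof of Theorem 2

**Lemma A5 (Loss of the non-gradient part).** *Let $Ns^2\to\infty$, let $a\in G^\perp$, and let $b\in H$ be bounded. Under $P^b$, we have $\mathbb E[\Delta(a)\mid\mathcal D]\to0$ in $L^2$.*

*Proof. Step 1. A stream function.* Put $\bar a(x)=\mathbb E[a(y)\mid x]$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The field $\rho\bar a$, extended by zero, is orthogonal to the gradient of every polynomial. It is therefore divergence-free on $\mathbb R^2$ and equals $\nabla^\perp\psi$ for some $\psi\in H^1_{\rm loc}$. The exterior of $\Omega$ is connected, so we may take $\psi=0$ there. Since $\Omega$ is Lipschitz, $\psi$ is an $H^1$ limit of functions in $C_c^\infty(\Omega)$.

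Likewise, $a-\bar a$ is a limit of bounded fields with zero conditional mean given $x$. Because $\mathbb E\Delta(a)^2=\|a\|^2$, the claim is preserved under limits in $H$. After scaling, we may therefore assume that $a$ is bounded and that $\rho\bar a=\nabla^\perp\psi$ for a 1-Lipschitz $\psi\in C_c^\infty(\Omega)$.

*Step 2. Flows between cells.* Fix a small $\varepsilon>0$ and put $\ell=\varepsilon s$. The lattice $\ell\mathbb Z^2$ divides the image plane into square cells. We identify its edges with those of $\mathbb Z^2$. An edge $e$ has a midpoint $z_e$ and a unit normal $\tau_e$ that points to its left. With $\varphi$ the standard Gaussian density on $\mathbb R^2$, let
$$\tilde\varphi(z)=(1-\varepsilon^{1/3})\,\varphi(z)\,\mathbf 1\{|z|\le\varepsilon^{-1/3}\}.$$
For small $\varepsilon$, we have $\tilde\varphi(z)\le\varphi(w)$ whenever $|z-w|\le3\varepsilon$.

Independently for each $j$, assign point $j$ to the edge $e_j=e$ with probability $\frac{\varepsilon^2}2\tilde\varphi((z_e-x_j)/s)$. If it is assigned, draw a fair sign $\xi_j$. Place $u_j$ uniformly in the cell to the left of $e_j$ if $\xi_j=1$, and in the cell to its right otherwise. This contributes the density
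$$\frac1{4s^2}\sum_e\tilde\varphi\big((z_e-x_j)/s\big)$$
at a point $u$, where the sum is over the four sides of the cell of $u$. For large $N$ we have $\delta|b|\le\varepsilon s$, so each argument is within $3\varepsilon$ of $(u-x_j-\delta b(y_j))/s$. The contribution is therefore at most the Gaussian density of $u_j$. With the remaining probability, leave $j$ unassigned, put $\xi_j=0$, and draw $u_j$ from the residual density. This construction realizes $P^b$.

*Step 3. From Gaussian noise to signs.* Put
$$T_1=\frac4{\varepsilon\sqrt N}\sum_j\xi_j\,a(y_j)\cdot\tau_{e_j},\qquad M_j=\frac4\varepsilon\,\mathbb E[\xi_j\tau_{e_j}\mid y_j,w_j].$$
Write the center of the cell of $u_j$ as $x_j+sz$. Bayes' rule gives, for each coordinate unit vector $n$,
$$M_j\cdot n=\frac{\tilde\varphi(z-\varepsilon n/2)-\tilde\varphi(z+\varepsilon n/2)}{\varepsilon\,\varphi(w_j)} .$$
If $|w_j|\le\varepsilon^{-1/3}-1$, the mean value theorem shows that this equals $(1-\varepsilon^{1/3})(w'\cdot n)\varphi(w')/\varphi(w_j)$ for some $w'$ within $3\varepsilon$ of $w_j$. In that case $|M_j-w_j|\le C\varepsilon^{1/3}(1+|w_j|)$. Otherwise we use $|M_j|\le4/\varepsilon$ and the Gaussian tail bound. Together these give $\mathbb E[|M_j-w_j|^2\mid y_j]\le C\varepsilon^{2/3}$.

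Given the model, the variables $M_j-w_j$ are independent and centered. Since $\mathcal D$ is a function of $(y_j,w_j)_{j\le N}$, we obtain
$$\big\|\mathbb E[\Delta(a)-T_1\mid\mathcal D]\big\|_{L^2}\le C\varepsilon^{1/3}\|a\|.\tag{A8}$$

*Step 4. From signs to flows.* Let $\mathcal H$ be generated by the model, the assignments and the unassigned observations. Let $m_e$ count the points assigned to $e$, let $B_e$ count their positive signs, and put $X_e=2B_e-m_e$. Given $\mathcal H$, the $B_e$ are independent binomials.

Given $\mathcal H$ and the signs, the assigned observations are independent and uniform in their cells. The law of $\mathcal D$ thus depends on the signs only through the cell counts. The count of a cell is an $\mathcal H$-measurable constant plus the signed counterclockwise sum of $B$ around it. Adding a gradient to $B$ therefore changes no count.

Let $a_e$ be the average of $a(y_j)\cdot\tau_e$ over the points assigned to $e$. By exchangeability of their signs,
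$$\mathbb E[T_1\mid\mathcal H,B,\mathcal D]=\frac4{\varepsilon\sqrt N}\sum_ea_eX_e .$$
Put $\mu=\frac12N\ell^2\int\tilde\varphi$, which tends to infinity. Put $m=\rho_-\mu/2$ and $\psi_\ell(z)=\psi(\ell z)/\ell$, and define
$$T_2=\frac{4\mu}{\varepsilon\sqrt N}\sum_{e:\,m_e\ge m}d\psi_\ell(e)\frac{X_e}{m_e}.$$
Given $\mathcal H$, the $X_e$ are independent and centered with variances $m_e$. By symmetry among the points,
$$\mathbb E\big(\mathbb E[T_1\mid\mathcal H,B,\mathcal D]-T_2\big)^2=\frac{16}{\varepsilon^2}\,\mathbb E\Big[\xi_1^2\Big(a_{e_1}-\frac{\mu\,d\psi_\ell(e_1)}{m_{e_1}}\mathbf 1\{m_{e_1}\ge m\}\Big)^2\Big].\tag{A9}$$

Condition on $y_1$ and $e_1$, with $x_1\in\Omega$ a continuity point of $\rho$. Each other point is assigned to $e_1$ independently, with probability $(\rho(x_1)+o(1))\mu/N$, and then has its projection within $2s\varepsilon^{-1/3}$ of $x_1$. The law of large numbers and the smoothness of $\psi$ give
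$$\frac{m_{e_1}}\mu=\rho(x_1)+o_P(1),\qquad a_{e_1}=\frac{\nabla^\perp\psi(x_1)\cdot\tau_{e_1}}{\rho(x_1)}+o_P(1),\qquad d\psi_\ell(e_1)=\nabla^\perp\psi(x_1)\cdot\tau_{e_1}+o(1).$$
The integrand in (A9) is bounded, so (A9) tends to zero.

*Step 5. The lattice bound.* Fix a nonempty open set $\Omega'\supset\operatorname{supp}\psi$ whose closure lies in $\Omega$, and let $\Lambda=\{v\in\mathbb Z^2:\ell v\in\Omega'\}$. Then $|\Lambda|$ has order $\ell^{-2}$, and $(\Lambda,\psi_\ell)$ is admissible for large $N$.

For large $N$ and $\mathcal E'\subset\mathcal E$, the sum $\sum_{e\in\mathcal E'}m_e$ is binomial with mean at least $2m|\mathcal E'|$. The Chernoff bound gives
$$\Pr[m_e<m\text{ for all }e\in\mathcal E']\le e^{-m|\mathcal E'|/4}.$$
Lemma A4 therefore applies for every fixed $q\le q_0$ once $N$ is large.

Let $\mathcal B'$ be generated by $\mathcal B$, $\mathcal H$ and the $B_e$ with $e\notin\mathcal E$. It determines the cell counts, so $\mathcal D$ is independent of $T_2$ given $\mathcal B'$. Given $(m_e)_{e\in\mathcal E}$, the variables $(B_e)_{e\in\mathcal E}$ are independent of $\mathcal H$ and of the other $B_e$. Hence $\mathbb E[T_2\mid\mathcal B',\mathcal D]=\mathbb E[T_2\mid\mathcal B]$, and
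$$\mathbb E\big(\mathbb E[T_2\mid\mathcal D]\big)^2\le\frac{16\mu^2}{\varepsilon^2N}\cdot\frac{C\sqrt q\,|\Lambda|}m\le\frac{C'\sqrt q}{\varepsilon^2},$$
where $C'$ depends only on $\rho_-$ and $\Omega$. We combine this with (A8) and (A9). Letting $N\to\infty$, then $q\to0$, and then $\varepsilon\to0$ proves the lemma. ∎

*Proof of Theorem 2.* We claim that
$$\mathrm{TV}(P^{b+a},P^b)\to0\qquad\text{for all }b\in H,\ a\in G^\perp.\tag{A10}$$
By (A1) and Step 1 above, we may assume that $a$ and $b$ are bounded. For any event $E$ determined by $\mathcal D$, differentiating the Gaussian density gives
$$\frac d{dt}P^{b+ta}(E)=\mathbb E^{b+ta}[\mathbf 1_E\,\Delta(a)].$$
The distance in (A10) is therefore at most
$$\int_0^1\big\|\mathbb E^{b+ta}[\Delta(a)\mid\mathcal D]\big\|_{L^2(P^{b+ta})}\,dt .$$
The integrand is at most $\|a\|$ and tends to zero for each $t$ by Lemma A5. This proves (A10).

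Taking $b=V_\nabla h$ and $a=(V-V_\nabla)h$ gives $\mathrm{TV}(P^{Vh},P^{V_\nabla h})\to0$. The two parts of Lemma A1 now give the theorem. ∎

### A.6. Proof of Theorem 3

*Step 1. A finite order suffices.* Put $M_g(\theta)=\mathbb E\,Q_g(p_\theta(y))$. Its derivative at $\theta^\star$ is $\dot M=\mathbb E[DQ_g(x)V]$. The matrix $\Sigma=\mathbb E[DQ_g(x)DQ_g(x)^\top]$ is positive definite, and
$$V_g=DQ_g^\top\Sigma^{-1}\dot M,\qquad J_g=\dot M^\top\Sigma^{-1}\dot M .$$
Since $J_g\to J_\nabla$, the matrix $\dot M$ has rank six for some order. From that order on, $M_g$ is injective on a fixed open neighborhood of $\theta^\star$.

Outside this neighborhood, the compact sets $\{M_g=M_g(\theta^\star)\}$ decrease with $g$. Their intersection is empty, because moments determine a compactly supported law. Hence $\theta^\star$ is the only solution of $M_g(\theta)=M_g(\theta^\star)$ for all large $g$.

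*Step 2. Moment matching.* In probability, $\hat\Sigma\to\Sigma$, and $r(\theta)\to M_g(\theta^\star)-M_g(\theta)$ uniformly together with its first derivative. Thus $\hat\theta_g\to\theta^\star$, and
$$r(\hat\theta_g)=r(\theta^\star)-(\dot M+o_P(1))(\hat\theta_g-\theta^\star).$$
By (A2), $r(\theta^\star)/\delta=\Delta(DQ_g^\top)+o_P(1)$. The first-order condition at $\hat\theta_g$ now gives
$$(\hat\theta_g-\theta^\star)/\delta=J_g^{-1}\dot M^\top\Sigma^{-1}\Delta(DQ_g^\top)+o_P(1)=J_g^{-1}\Delta(V_g)+o_P(1).$$

*Step 3. Refinement.* The vector $(\tilde\theta-\theta^\star)/\delta$ is tight and lies in a deterministic translate of $\mathbb Z^6$. Outside an event of arbitrarily small probability, it takes one of a bounded number of bounded values. Definition 1 therefore applies at all 28 evaluation points.

These points determine a quadratic in six variables. In the coordinate $h=(\theta-\theta^\star)/\delta$, the interpolant equals a constant plus $h^\top\Delta(A)-\frac12h^\top J_Ah$, up to $o_P(1)$ in its coefficients. Its maximizer is $J_A^{-1}\Delta(A)+o_P(1)$. ∎

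### A.7. Proof of Theorem 4

The score of $\mathcal D$ is the conditional expectation of the labeled score. Hence $\mathcal J(N,s)$ is the covariance of $\mathbb E[\Delta(V)\mid\mathcal D]$. In particular $\mathcal J\preceq J$, and $\mathcal J\to J$ exactly when the columns of $V$ are visible.

*Part (a).* We follow the monotonicity argument of [13]. It uses the inequality
$$\mathbb E\Big(\sum_{i=1}^NF_i\Big)^2\le(N-1)\sum_{i=1}^N\mathbb EF_i^2,$$
which holds for centered functions $F_i$ of $N$ independent variables when $F_i$ does not depend on the $i$th variable.

Fix $h$, and let $F=\mathbb E[\sum_jV(y_j)h\cdot w_j\mid\mathcal D]$. Let $F_i$ be the same quantity for the problem in which point $i$ and its observation are removed. The data of that problem, together with the independent pair $(y_i,u_i)$, determine $\mathcal D$. Hence $(N-1)F=\mathbb E[\sum_iF_i\mid\mathcal D]$. The inequality gives $\mathbb EF^2/N\le\mathbb EF_1^2/(N-1)$, which is (a).

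*Part (b).* Put $a=(V-V_\nabla)h$. The field $V_\nabla h$ is visible and orthogonal to $a$, so
$$h^\top\mathcal Jh=h^\top J_\nabla h+\mathbb E\big(\mathbb E[\Delta(a)\mid\mathcal D]\big)^2+o(1).$$
This gives the lower bound. By Lemma A5, it also gives $\mathcal J\to J_\nabla$ when $Ns^2\to\infty$. The double limit follows, since otherwise a diagonal sequence with $s\to0$ and $Ns^2\to\infty$ would contradict this convergence.

For the converse, pass to a subsequence with $Ns^2\le\lambda$, and choose $h$ with $a\ne0$. Since the scene is opaque, $a$ is a function of $x$. Choose a smooth compactly supported map $k:\mathbb R^2\to\mathbb R^2$ with $\mathbb E\,Dk(w)=I_2$, and put
$$f(u)=\sum_ja(x_j)\cdot k\Big(\frac{u-x_j}s\Big),\qquad S=\frac1{\sqrt N}\sum_i\big(f(u_i)-\mathbb E[f(u_i)\mid y_1,\dots,y_N]\big).$$
The variable $S$ is a function of $\mathcal D$. With $\Gamma=s\nabla f(u_1)$, Gaussian integration by parts and the Gaussian Poincaré inequality give
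$$\mathbb E[S\,\Delta(a)]=\mathbb E[a(x_1)\cdot\Gamma],\qquad\mathbb ES^2\le\mathbb E|\Gamma|^2 .$$

Write $\Gamma=Dk(w_1)^\top a(x_1)+\Gamma'$. Given $(x_1,w_1)$, the term $\Gamma'$ is a sum of $N-1$ independent vectors. Its conditional mean is
$$(N-1)s^2\int Dk(z)^\top(\rho a)(u_1-sz)\,dz .$$
This tends to zero in $L^2$, because $\int Dk=0$, translation is continuous in $L^2(\mathbb R^2)$, and $u_1$ has density at most $\rho_+$. The same density bound shows that the expected conditional variance of $\Gamma'$ is at most $C\rho_+\lambda\|a\|^2$.

Hence $\mathbb E[S\Delta(a)]\to\|a\|^2$ and $\limsup\mathbb ES^2\le C(1+\rho_+\lambda)\|a\|^2$. The Cauchy–Schwarz inequality gives
$$\liminf\mathbb E\big(\mathbb E[\Delta(a)\mid\mathcal D]\big)^2\ge\frac{\|a\|^2}{C(1+\rho_+\lambda)}>0 .$$

*Part (c).* Let $\lambda_c$ be the supremum of the $\lambda>0$ for which $\mathcal J(\lfloor\lambda/s^2\rfloor,s)\to J$ as $s\to0$. The proof of Theorem 1 gives $\lambda_c\ge1/(8\pi\rho_+)$. Part (b) and $J_\nabla\ne J$ give $\lambda_c<\infty$. If $\limsup Ns^2<\lambda_c$, part (a) gives $\mathcal J(N,s)\to J$. The columns of $V$ are then visible, and Lemma A1(b) applies. ∎

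### A.8. Proof of Corollary 1

*Step 1. Moving only the unmodeled points.* Let $\kappa_j\in\{0,1\}$ indicate that model point $j$ is deleted. The proofs of (A1) and (A10) use only that the $y_j$ are independent and identically distributed and that $x$ has density $\rho$. They therefore remain valid with $(y_j,\kappa_j)$ in place of $y_j$.

By (A1) and passage to subsequences, it suffices to compare $P^b$ with $P^0$ for $b=Vh$. Put $\bar b=\mathbb E[b\mid x]$. Given $\varepsilon>0$, choose $c\in C_c^\infty(\Omega;\mathbb R^2)$ with $\|c-\bar b\|\le\varepsilon$, and put $b'=\kappa\,c(x)/\eta$. The field $b-\bar b+c-b'$ has zero conditional mean given $x$, so it lies in $G^\perp$. By (A1) and (A10),
$$\limsup\mathrm{TV}(P^b,P^{b'})\le\varepsilon/2,$$
even when the deleted model points are revealed.

*Step 2. This motion cannot be detected.* Now hide the deleted model points, but reveal the $\kappa_j$ and all labels. The laws $P^{b'}$ and $P^0$ then differ only in at most $N$ independent observations
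$$u=x+t\delta\,c(x)+sw,$$
with $t=1/\eta$ and $t=0$, respectively. Their total Fisher information about $t$ is at most $\mathbb E(\mathbb E[c(x)\cdot w\mid u])^2$.

Uniformly for $t\in[0,1/\eta]$, the density $\rho_t$ of $x+t\delta c(x)$ tends to $\rho$ in $L^1$. Therefore
$$\mathbb E\big|\mathbb E[w\mid u]\big|\le\int|w|\,\varphi(w)\,\|\rho_t(\cdot-sw)-\rho\|_{L^1}\,dw\to0 .$$
The convergence also holds in $L^2$, because fourth moments are bounded. Moreover $(c(x)-c(u))\cdot w\to0$ in $L^2$. The total Fisher information thus tends to zero uniformly in $t$.

Integrating its square root over $t$ shows that the total variation distance between the reduced data under $P^{b'}$ and $P^0$ tends to zero. Letting $\varepsilon\to0$ completes the proof. ∎
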